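\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf\Large A short proof of the Gumbel limit law for a class of non-homogeneous Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We give a short proof of Tan's Gumbel limit law for continuous centered Gaussian fields that are homogeneous in one coordinate, are weakly dependent in that coordinate, and satisfy the local assumptions of D\c{e}bicki, Hashorva and Ji. As in the original proof, the input is the tail asymptotics of these authors on a fixed rectangle. We pass from it to the limit law by the inequalities of Slepian and Borell--TIS, with no discretization and no division into cases. The dependence condition is weakened to the classical condition of Berman. We also correct a prefactor in two of the seven published normalizing constants.

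\section{Introduction}

The model for the result studied here is a theorem of Pickands (1969). Let $\{X(t),t\ge0\}$ be a continuous centered stationary Gaussian process whose covariance satisfies $r(t)=1-|t|^{\alpha}+o(|t|^{\alpha})$ as $t\to0$, with $\alpha\in(0,2]$, and $r(t)<1$ for $t>0$. Then for fixed $\ell>0$
\begin{equation}\label{pickands}
P\Big(\max_{0\le t\le \ell}X(t)>u\Big)\sim \ell\,\mathcal H_{\alpha}u^{2/\alpha}\Psi(u),\qquad u\to\infty,
\end{equation}
where $\mathcal H_\alpha$ is the Pickands constant and $\Psi$ is the standard normal tail. Under Berman's condition $r(t)\ln t\to0$, the normalized maximum over a growing interval has a Gumbel limit. The standard way from the first statement to the second is described in Chapter 12 of Leadbetter et al.\ (1983). One replaces the process by its values on a fine grid, bounds the resulting error, and applies Berman's normal comparison inequality to the grid points.

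D\c{e}bicki, Hashorva and Ji (2016) found the analogue of \eqref{pickands} for a class of fields $X(s,t)$ whose variance is maximal along the line $t=T$. Their answer has seven cases. Starting from it, Tan (2017, Theorem 3.1) obtained the Gumbel law for the maximum over $[0,S]\times[0,T]$ by the standard method. Tan and Zheng (2019) used that method again for a related locally stationary class. In Tan's setting the grid is expensive. The field must first be localized near $t=T$. The proof of the tail asymptotics must then be reworked on the grid, case by case, and the discrete Pickands-type constants must be shown to converge. Finally, the sum in Berman's inequality is estimated case by case, and in four cases the estimate asks for more than Berman's condition.

The proof below uses only the statement of the tail asymptotics. Suppose that the covariances between several blocks are at most $\rho$ in absolute value. After adding normal variables of variance $\rho$, Slepian's inequality compares these blocks with independent ones in both directions. The error is controlled by the probability that a block maximum lies within about $\sqrt\rho$ of the level $u$. The tail of the maximum varies on the scale $1/u$, so this error is negligible when $\rho u^2\to0$, which is what Berman's condition provides. Thus the grid, the localization and the case analysis all disappear. No lemma of Tan (2017) is used.

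The ingredients have earlier sources. Comparison with a process containing a common normal summand is classical; see Mittal and Ylvisaker (1975). Closest to our Lemma \ref{dec} is the decoupling inequality of Muirhead (2023) for two increasing events. It too involves only the largest cross-covariance, and its proof adds a small normal variable to fix the sign of the cross-covariances. Small normal perturbations on boxes are combined with Slepian's inequality by Ding, Roy and Zeitouni (2017, Section 3). Gaussian comparison is combined with anti-concentration by Chernozhukov, Chetverikov and Kato (2015). The pair estimates in Lemma \ref{block} are standard in the double sum method (Piterbarg 1996), and the use of long blocks separated by gaps is standard in extreme value theory (Leadbetter et al.\ 1983). Our contribution is the many-block estimate of Lemma \ref{dec} and its use in place of discretization.

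Section 2 lists the assumptions and the quoted results. The theorem is stated in Section 3 and applied to Shepp statistics in Section 4. Section 5 contains the proofs, and Section 6 concerns the values of the constants.

\section{Preliminaries}

Fix $T>0$. Throughout, $\{X(s,t),(s,t)\in[0,\infty)\times[0,T]\}$ is a centered Gaussian field with a.s.\ continuous paths and correlation function $r(s,t,s',t')$. It is \emph{homogeneous in $s$}, that is, $X(\cdot+d,\cdot)$ has the law of $X$ for every $d\ge0$. We write
$$M(A)=\max_{(s,t)\in A}X(s,t)\quad\text{for compact }A,\qquad M_S=M([0,S]\times[0,T]).$$
The local assumptions are the following, for some $L>0$.

\medskip\noindent{\bf Assumption A1:} The standard deviation of $X(s,t)$ is a positive function $\sigma(t)$ whose only maximum point on $[0,T]$ is $T$. For some $b,\beta>0$,
$$\sigma(t)=1-b(T-t)^{\beta}(1+o(1)),\qquad t\uparrow T.$$

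\noindent{\bf Assumption A2:} For some $a_1,a_2>0$, $a_3\ne0$ and $\alpha_1,\alpha_2\in(0,2]$,
$$1-r(s,t,s',t')=\big(|a_1(s-s')|^{\alpha_1}+|a_2(t-t')+a_3(s-s')|^{\alpha_2}\big)(1+o(1))$$
as $|s-s'|\to0$ and $t,t'\uparrow T$, uniformly in $s,s'\in[0,L]$. Also, for some $\delta_0\in(0,T)$, we have $r(s,t,s',t')<1$ whenever $s\ne s'$ lie in $[0,L]$ and $t,t'\in[\delta_0,T]$.

\medskip\noindent{\bf Assumption A3:} For some $\gamma_1\in(0,T)$ and $\gamma_2,\gamma,\mathcal C>0$,
$$E(X(s,t)-X(s',t'))^2\le\mathcal C(|s-s'|^{\gamma}+|t-t'|^{\gamma})$$
whenever $t,t'\in[\gamma_1,T]$, $s,s'\in[0,L]$ and $|s-s'|<\gamma_2$.

\medskip
Let $B_\alpha,\widetilde B_\alpha$ be independent fractional Brownian motions with variance $|t|^\alpha$, and put $Y(s,t)=\widetilde B_\alpha(a_1s)+B_\alpha(a_2t-a_3s)$. The Pickands, Piterbarg and Pickands--Piterbarg constants are
$$\mathcal H_\alpha=\lim_{\lambda\to\infty}\frac1\lambda E\max_{[0,\lambda]}e^{\sqrt2B_\alpha(t)-t^\alpha},\qquad
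\mathcal P_\alpha^b=\lim_{\lambda\to\infty}E\max_{[0,\lambda]}e^{\sqrt2B_\alpha(t)-(1+b)t^\alpha},$$
$$\mathcal M_{Y,\alpha}^b=\lim_{\lambda_2\to\infty}\lim_{\lambda_1\to\infty}\frac1{\lambda_1}E\max_{[0,\lambda_1]\times[0,\lambda_2]}e^{\sqrt2Y(s,t)-\Var Y(s,t)-bt^\alpha}.$$
All three are positive and finite. We need Theorem 2.2 of D\c{e}bicki et al.\ (2016) in the following form.

\begin{theo}\label{tail}
Under {\bf A1--A3}, for every sufficiently small fixed $\ell>0$,
\begin{equation}\label{eq:tail}
P(M_\ell>u)\sim \ell K u^{\kappa}\Psi(u),\qquad u\to\infty,
\end{equation}
where $K$ and $\kappa$ are as follows.
$$\renewcommand{\arraystretch}{1.5}
\begin{array}{llll}
&\text{\rm case}&K&\kappa\\ \hline
\text{\rm(i)}&\beta>\max\{\alpha_1,\alpha_2\}&\Gamma(1/\beta+1)a_1a_2\mathcal H_{\alpha_1}\mathcal H_{\alpha_2}b^{-1/\beta}&2/\alpha_1+2/\alpha_2-2/\beta\\
\text{\rm(ii)}&\beta=\alpha_2=\alpha_1&\mathcal M^b_{Y,\alpha_1}&2/\alpha_1\\
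\text{\rm(iii)}&\beta=\alpha_2>\alpha_1&a_1\mathcal P_{\alpha_2}^{ba_2^{-\alpha_2}}\mathcal H_{\alpha_1}&2/\alpha_1\\
\text{\rm(iv)}&\beta<\alpha_2=\alpha_1&(a_1^{\alpha_1}+|a_3|^{\alpha_1})^{1/\alpha_1}\mathcal H_{\alpha_1}&2/\alpha_1\\
\text{\rm(v)}&\beta<\alpha_2,\ \alpha_1<\alpha_2&a_1\mathcal H_{\alpha_1}&2/\alpha_1\\
\text{\rm(vi)}&\beta=\alpha_1>\alpha_2&|a_3|\mathcal P_{\alpha_1}^{b(|a_3|/(a_1a_2))^{\alpha_1}}\mathcal H_{\alpha_2}&2/\alpha_2\\
\text{\rm(vii)}&\beta<\alpha_1,\ \alpha_2<\alpha_1&|a_3|\mathcal H_{\alpha_2}&2/\alpha_2
\end{array}$$
\end{theo}

\noindent{\bf Remark 2.1:} In D\c{e}bicki et al.\ (2016), and consequently in Tan (2017), the leading factor of $K$ is printed as $a_1a_2$ in case (iii) and as $a_1$ in case (vi). These factors cannot be right in general. Section 6 explains why, and derives the two rows above from the published case (iii) with $a_2=1$. The value of $K$ plays no part in the proof of the limit law.

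\medskip
We also use two classical inequalities for centered Gaussian fields with a.s.\ continuous paths on a compact set; see Adler and Taylor (2007, Theorems 2.2.1 and 2.1.1).

\medskip\noindent{\bf Slepian's inequality:} If $U_1,U_2$ have the same variance function and $EU_1(z)U_1(z')\le EU_2(z)U_2(z')$ for all $z,z'$, then $P(\max U_1\le u)\le P(\max U_2\le u)$ for all $u$.

\medskip\noindent{\bf Borell--TIS inequality:} If $\Var U(z)\le w$ for all $z$, where $w>0$, then $E\max U$ is finite and $P(\max U>E\max U+y)\le e^{-y^2/(2w)}$ for $y>0$.

\section{Main Result}

The only condition on distant points is that of Berman.

\medskip\noindent{\bf Assumption A4:} As $v\to\infty$ we have $\delta(v)\ln v\to0$, where
$$\delta(v)=\sup\{|r(s,t,s',t')|:\ |s-s'|\ge v,\ s,s'\ge0,\ t,t'\in[0,T]\}.$$

\begin{theo}\label{main}
Let $X$ be a centered Gaussian field on $[0,\infty)\times[0,T]$ which has a.s.\ continuous paths, is homogeneous in $s$, and satisfies {\bf A1--A4}. With $K$ and $\kappa$ from Theorem \ref{tail}, put
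$$a_S=\sqrt{2\ln S},\qquad b_S=a_S+a_S^{-1}\omega_S,\qquad \omega_S=\ln\big((2\pi)^{-1/2}Ka_S^{\kappa-1}\big).$$
Then, in all seven cases,
\begin{equation}\label{eq:main}
\lim_{S\to\infty}\sup_{x\in\mathbb R}\Big|P\big(a_S(M_S-b_S)\le x\big)-\exp(-e^{-x})\Big|=0.
\end{equation}
\end{theo}

\noindent{\bf Remark 3.1:} Tan (2017) assumes {\bf A4} when $\beta<\max\{\alpha_1,\alpha_2\}$. Otherwise that paper assumes the stronger condition $\delta(v)(\ln v)^{1+\varepsilon}\to0$ for some $\varepsilon>0$. So Theorem \ref{main} contains Tan's theorem, with the corrections of Remark 2.1.

\medskip\noindent{\bf Remark 3.2:} The proof uses only three consequences of {\bf A1--A4}:
\begin{itemize}
\item[(a)] $\Var X(s,t)\le1$, with equality exactly when $t=T$;
\item[(b)] \eqref{eq:tail} holds for $\ell=h$ and $\ell=2h$, with some $h>0$, $K>0$ and $\kappa\in\mathbb R$;
\item[(c)] $\bar\delta(v)\ln v\to0$, where $\bar\delta(v)=\sup\{|EX(s,t)X(s',t')|:\ |s-s'|\ge v,\ t,t'\in[0,T]\}$.
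\end{itemize}
Here (c) follows from $\bar\delta\le\delta$. Hence \eqref{eq:main} holds for every continuous centered Gaussian field that is homogeneous in $s$ and satisfies (a)--(c).

\section{Applications}

Let $\{W(t),t\ge0\}$ be a continuous centered Gaussian process with stationary increments, and let $V(t)=E(W(t)-W(0))^2$. Its Shepp statistics are maxima of the field $X(s,t)=W(s+t)-W(s)$.

\begin{pro}\label{shepp}
Suppose that $V(t)<V(T)=1$ for $0\le t<T$, that $V$ is twice continuously differentiable for large $t$, and that $V''(t)\ln t\to0$ as $t\to\infty$. If $X$ satisfies \eqref{eq:tail} for all small $\ell$, with some $K>0$ and $\kappa\in\mathbb R$, then \eqref{eq:main} holds with these constants.
\end{pro}

\noindent{\bf Example 4.1:} Take $W=B_\alpha$ with $\alpha\in(0,2)$, and $T=1$. Then $V''(t)=\alpha(\alpha-1)t^{\alpha-2}$, and \eqref{eq:tail} is Proposition 3.5 of D\c{e}bicki et al.\ (2016), with $\kappa=\max\{4/\alpha-2,\,2/\alpha\}$. We recover the Gumbel law for the Shepp statistics of fractional Brownian motion; see Tan (2017) and the references given there.

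\section{Proofs}

Fix $h$ as in (b). Call the sets $[(j-1)h,jh]\times[0,T]$, $j\ge1$, \emph{cells}, and let $\xi_j$ be the maximum of $X$ over the $j$th cell. The sequence $(\xi_j)$ is stationary, and
\begin{equation}\label{eq:p}
p(u):=P(\xi_1>u)\sim hK(2\pi)^{-1/2}u^{\kappa-1}e^{-u^2/2},\qquad u\to\infty.
\end{equation}
Let $N$ be a standard normal variable independent of $X$. For $u\in\mathbb R$ and $\rho\ge0$ define the random interval
$$J(u,\rho)=\big(u-\sqrt\rho\,|N|,\ u+\sqrt\rho\,|N|\big].$$
The first lemma compares blocks with independent ones, the second bounds the error, and the third treats a single block.

\begin{lem}\label{dec}
Let $A_1,\dots,A_k$ be disjoint compact sets with union $A$. Suppose that $|EX(z)X(z')|\le\rho$ whenever $z$ and $z'$ lie in different sets. Then for every $u$
$$\Big|P(M(A)\le u)-\prod_{i=1}^kP(M(A_i)\le u)\Big|\le 2R,\qquad R=\sum_{i=1}^kP\big(M(A_i)\in J(u,\rho)\big).$$
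\end{lem}

\noindent{\bf Proof:} Let $X^*$ be a field on $A$ whose restrictions to $A_1,\dots,A_k$ are independent, each having the law of the corresponding restriction of $X$. Take $N,N_1,\dots,N_k$ independent, standard normal, and independent of $(X,X^*)$. Let $(X_1,X_2)$ be either $(X,X^*)$ or $(X^*,X)$, and define
$$U_1=X_1+\sqrt\rho\,N_i,\qquad U_2=X_2+\sqrt\rho\,N\qquad\text{on }A_i.$$
The covariances of $U_1$ and $U_2$ agree on each $A_i\times A_i$. For $z,z'$ in different sets,
$$EU_2(z)U_2(z')-EU_1(z)U_1(z')=\rho\pm EX(z)X(z')\ge0.$$
Slepian's inequality gives $P(\max_AU_1\le u)\le P(\max_AU_2\le u)$.

The statements $\zeta\le u$ and $\zeta+y\le u$ are equivalent unless $\zeta\in(u-|y|,u+|y|]$. Applying this to the maximum over each $A_i$ and taking a union bound, we get
$$\big|P(\max\nolimits_AU_l\le u)-P(\max\nolimits_AX_l\le u)\big|\le R,\qquad l=1,2.$$
Hence $P(\max_AX_1\le u)\le P(\max_AX_2\le u)+2R$. The two choices of $(X_1,X_2)$ give the claim. $\Box$

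\begin{lem}\label{window}
If $\rho u^2\to0$ as $u\to\infty$, then $P(\xi_1\in J(u,\rho))=o(p(u))$.
\end{lem}

\noindent{\bf Proof:} Put $\eta=u\sqrt\rho$, so that $\eta\to0$. By \eqref{eq:p} there are numbers $\varepsilon_u\to0$ such that
$$(1-\varepsilon_u)e^{-uy}\le \frac{p(u+y)}{p(u)}\le(1+\varepsilon_u)e^{-uy}\qquad\text{for }|y|\le2\eta.$$
On the event $|N|\le2u$ this applies to $y=\pm\sqrt\rho\,|N|$. Conditioning on $N$, we obtain
$$\frac{P(\xi_1\in J(u,\rho))}{p(u)}\le(1+\varepsilon_u)Ee^{\eta|N|}-(1-\varepsilon_u)Ee^{-\eta|N|}+\frac{2\Psi(2u)}{p(u)}.$$
Both expectations tend to $1$, and the last term tends to $0$ by \eqref{eq:p}. $\Box$

\begin{lem}\label{block}
There is $\theta\in(0,1)$ such that, for $m=\lfloor p(u)^{-\theta}\rfloor$, we have $P(M_{mh}>u)\sim mp(u)$ as $u\to\infty$.
\end{lem}

\noindent{\bf Proof:} Write $p=p(u)$. For adjacent cells, (b) gives
$$P(\xi_j>u,\ \xi_{j+1}>u)=2P(M_h>u)-P(M_{2h}>u)=o(p).$$
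For the other pairs consider $\Var(X(0,t)+X(d,t'))$, where $d\ge h$ and $t,t'\in[0,T]$. This function of $(d,t,t')$ is continuous, because a Gaussian field with continuous paths is continuous in mean square. By (a) and (c) it is at most $4$, and at most $3$ for large $d$. The value $4$ would force $t=t'=T$ and $X(d,T)=X(0,T)$ a.s. Homogeneity would then give $X(nd,T)=X(0,T)$ a.s.\ for every $n$, contradicting (c). By compactness, the function is bounded by some $w\in[3,4)$.

Choose $0<\theta<4/w-1$. The sum $\xi_i+\xi_j$ is the maximum of $X(z)+X(z')$ over the product of two cells, and its mean is $2E\xi_1$. For $|i-j|\ge2$ this field has variance at most $w$. So for large $u$ the Borell--TIS inequality and \eqref{eq:p} give, uniformly over these pairs,
$$P(\xi_i>u,\ \xi_j>u)\le P(\xi_i+\xi_j>2u)\le e^{-2(u-E\xi_1)^2/w}=p^{4/w+o(1)}=o(p^{1+\theta}).$$
Since $mp^\theta\le1$, Bonferroni's inequalities yield
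$$0\le mp-P(M_{mh}>u)\le m\,o(p)+m^2\,o(p^{1+\theta})=o(mp).\qquad\Box$$

\noindent{\bf Proof of Theorem \ref{main}:} Fix $x$, and put $u=b_S+x/a_S$ and $p=p(u)$. As $S\to\infty$ we have $u\sim a_S$ and $u^2/2=\ln S+\omega_S+x+o(1)$. Thus $Sp/h\to e^{-x}$ by \eqref{eq:p}. Take $m$ from Lemma \ref{block}, and put
$$g=\lfloor\sqrt m\rfloor,\qquad k=\Big\lfloor\frac{S}{(m+g)h}\Big\rfloor.$$
Then $mp\to0$ and $g/m\to0$, so $k\to\infty$ and $kmp\to e^{-x}$.

Starting at $s=0$, form blocks $A_1,\dots,A_k$ of $m$ consecutive cells, each followed by a gap of $g$ cells. Their union $A$ lies in $[0,S]\times[0,T]$, and the rest of this rectangle is covered by $kg+m+g$ cells. Therefore
$$0\le P(M(A)\le u)-P(M_S\le u)\le(kg+m+g)p\to0.$$

Covariances between different blocks are at most $\rho=\bar\delta(gh)$ in absolute value. Since $\ln(gh)\sim\theta u^2/4$, condition (c) gives $\rho u^2\to0$. If $M(A_i)$ lies in $J(u,\rho)$, then so does the maximum over one of the $m$ cells of $A_i$. By homogeneity and Lemmas \ref{dec} and \ref{window},
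$$\big|P(M(A)\le u)-P(M_{mh}\le u)^k\big|\le2km\,P(\xi_1\in J(u,\rho))=o(kmp)\to0.$$
Finally, by Lemma \ref{block},
$$P(M_{mh}\le u)^k=\big(1-mp(1+o(1))\big)^k\to\exp(-e^{-x}).$$
Hence $P(M_S\le u)\to\exp(-e^{-x})$ for every $x$. Pointwise convergence of distribution functions to a continuous distribution function is uniform, and \eqref{eq:main} follows. $\Box$

\medskip\noindent{\bf Proof of Proposition \ref{shepp}:} The field is continuous and homogeneous in $s$, and (a) and (b) hold by hypothesis. For large $d$,
\begin{align*}
2EX(d,t)X(0,t')&=V(d+t)-V(d+t-t')-V(d)+V(d-t')\\
&=\int_0^t\!\int_0^{t'}V''(d+y-y')\,dy'\,dy.
\end{align*}
This is $o(1/\ln d)$ uniformly in $t,t'\in[0,T]$. So (c) holds and Remark 3.2 applies. $\Box$

\section{Appendix}

We reconcile the constants of Section 2 with the printed ones. Nothing here affects the argument of Section 5.

\medskip\noindent{\bf Case (iii).} The field $X(s,t/a_2)$, $0\le t\le a_2T$, has the same maxima $M_\ell$ as $X$. It satisfies {\bf A1--A3} with $(a_2,b)$ replaced by $(1,ba_2^{-\alpha_2})$ and with $a_1,a_3$ unchanged. Thus $K$ can depend on $(a_2,b)$ only through $ba_2^{-\alpha_2}$, which rules out a separate factor $a_2$. The published formula, applied to this rescaled field, gives row (iii).

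\medskip\noindent{\bf Case (vi).} Applying \eqref{pickands} to a time change of $X(\cdot,T)$ shows that $K\ge|a_3|\mathcal H_{\alpha_2}$. Since $\mathcal P_\alpha^b\to1$ as $b\to\infty$, the printed constant violates this bound when $a_1<|a_3|$ and $b$ is large.

To find $K$ we reduce to case (iii), as D\c{e}bicki et al.\ (2016) do. Put $\lambda=a_2/a_3$ and
$$\widetilde X(s,t)=X\big(s+|\lambda|T+\lambda(T-t),\,t\big).$$
This field is homogeneous in $s$ and satisfies {\bf A1}. Its correlation has the expansion in {\bf A2} with principal term
$$|a_3(s-s')|^{\alpha_2}+|a_1\lambda(t-t')-a_1(s-s')|^{\alpha_1}.$$
Take $L$ small and $\delta_0,\gamma_1$ close to $T$. Then the second part of {\bf A2} follows from this expansion, and {\bf A3} is inherited from $X$. So $\widetilde X$ falls under case (iii), with $(\alpha_1,\alpha_2,a_1,a_2)$ replaced by $(\alpha_2,\alpha_1,|a_3|,a_1|\lambda|)$. It therefore satisfies \eqref{eq:tail} with the constants of row (vi).

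For small fixed $\eta>0$, the Borell--TIS inequality shows that the region $t\le T-\eta$ contributes $o(u^\kappa\Psi(u))$ for either field. Up to translations in $s$, the rectangle $[0,\ell]\times[T-\eta,T]$ lies between the two parallelograms that correspond to the rectangles $[0,\ell\pm|\lambda|\eta]\times[T-\eta,T]$ for $\widetilde X$. Letting $u\to\infty$ and then $\eta\downarrow0$ gives row (vi) for $X$.

\medskip\noindent{\bf Case (ii).} Tan (2017) writes the two limits defining $\mathcal M_{Y,\alpha}^b$ in the opposite order. The value is the same. Since $Y$ has stationary increments, the Gaussian change of measure formula shows that $C=E\max_Qe^{\sqrt2Y-\Var Y}$ is the same for all translates $Q$ of the unit square. Hence for $\lambda_1\ge1$ the region $t\ge n$ contributes at most $2C\sum_{j\ge n}e^{-bj^\alpha}$ to the normalized expectation, and the limit in $\lambda_2$ is uniform in $\lambda_1$.

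\end{document}
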